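# The price of many eavesdroppers in multiple access wiretap channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sen recently applied matrix Chernoff bounds for soft covering to the two sender quantum wiretap multiple access channel with $t$ non-interacting eavesdroppers. In the iid limit, the inner bound he states is the intersection of the $t$ single eavesdropper regions. We determine how far a bound of this kind can be pushed.

For $k$ senders, we show that the worst case factor by which the intersection must be shrunk to become achievable lies between $\min\{t,k!\}$ and $\min\{t,16^k k!\}$. The factor is therefore exactly $t$ for $t\le k!$, and $k!\,2^{O(k)}$ for all larger $t$. The lower bound comes from classical channels and holds at every blocklength. In particular, the stated two sender bound is false. The upper bound holds for all finite dimensional quantum channels in the iid limit.

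For two senders, whenever the stated region is non-empty, we give a replacement in terms of the same six mutual informations. For all rational values of these six numbers, we prove that it is the largest possible inner bound.

## 1 Introduction

In Wyner's wiretap channel [Wyn75], the sender hides her message by picking a random codeword from a bin. A soft covering lemma says how large the bin has to be. One bin size works for every eavesdropper whose mutual information is small enough. Hence the rate $I(X:C)-\max_E I(X:E)$ to a receiver $C$ is achievable against several eavesdroppers $E$ who do not pool their observations [LKPS09, BBS13].

Sen [Sen25] used a dimension free matrix Chernoff bound to obtain a one shot quantum version of this result, in which $t$ eavesdroppers cost an additive $O(\log t)$ term at fixed error. As an example of a multiterminal application, he stated a similar result for the wiretap quantum multiple access channel (QMAC). Write $R(S):=\sum_{i\in S}R_i$. The iid form of his result is the case $k=2$ of the following assertion.

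> **[Sen25, Corollary 2].** Let the inputs $X_1,\dots,X_k$ be independent given a timesharing variable $Q$. A rate vector $R$ is achievable if
> $$R(S)<I(X_S:C|X_{\bar S}Q)-\max_E I(X_S:E|Q)\quad\text{for all non-empty }S\subseteq[k].\tag{1}$$

With one eavesdropper this is true for every $k$ [Cho22]. With more there is an obstacle: different eavesdroppers may call for different allocations of bin sizes among the senders.

For example, let Alice send two bits $x,x'$ and Bob two bits $y,y'$. The receiver Charlie gets $(x,y,x'\oplus y')$, one eavesdropper gets $x$, and another gets $y$. Then (1) allows rates close to $(1,1)$. But the senders are independent, so messages that are private against each eavesdropper are private against the two together. This leaves one bit per use, and $R_1+R_2\le1$.

This obstacle was found by He, Khisti and Yener [HKY13] for two sender Gaussian channels with multiple antennas. Theirs is the closest earlier work that we know of. It leaves open how much of (1) survives for general channels and for more senders.

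We define the *price* $\Pi(k,t)$ as the smallest factor by which (1) must be shrunk to be valid for every channel. A folklore argument serves the eavesdroppers one at a time and gives $\Pi(k,t)\le t$.

Our first result, Theorem 1, shows that nothing better can be guaranteed for $t\le k!$. We construct classical channels with one eavesdropper for each ordering of the senders. All of them can be handled with the same input distribution, yet essentially no channel use can serve two of them. The converse covers arbitrary codes of arbitrary blocklength.

Our second result, Theorem 2, shows that the loss stops growing at about this point:
$$\min\{t,k!\}\le\Pi(k,t)\le\min\{t,16^k k!\}.$$
Thus there is an inner bound of the form (1) whose loss does not depend on the number of eavesdroppers or on their dimensions. The best such loss is $(k!)^{1+o(1)}$.

Our third result, Theorem 3, treats two senders when (1) is non-empty. It gives the optimal inner bound in terms of the six numbers in (1). Depending on these numbers, it is smaller than, equal to, or larger than the region of [Sen25]. When the three eavesdropper terms are equal, it has the shape of the degrees of freedom region of [HKY13].

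Both converses use channels that scramble each input by a random map unknown to the senders. We bound output probabilities by counting collisions, in the spirit of the aligned image sets argument of Davoodi and Jafar [DJ16]. Each observer then effectively reads some input letters and is flooded by the rest, much as in the density decompositions used for lifting theorems [GPW17]. What remains is a combinatorial problem about these sets of letters.

## 2 Preliminaries

Logarithms are to base two, $x^+:=\max\{x,0\}$, and a bar over a set denotes its complement. All alphabets and dimensions are finite.

**Definition 1 (Wiretap QMAC).** A wiretap QMAC is a quantum channel from $k$ senders to a receiver $C$ and $t$ eavesdroppers. A *control state* is given by a distribution $p(q)\prod_i p(x_i|q)$ and an encoding of each letter $x_i$ into an input state of sender $i$. Mutual informations are evaluated on the resulting classical quantum state.

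**Definition 2 (Codes).** In an $(n,\epsilon)$ code of rate $R$, sender $i$ encodes an independent uniform message $m_i\in[2^{nR_i}]$ into a possibly mixed state for $n$ channel uses. The parties share no randomness or entanglement. Charlie decodes $m=(m_1,\dots,m_k)$ with average error at most $\epsilon$. The state $\omega_m^E$ of each eavesdropper satisfies $\mathbb E_m\|\omega^E_m-\omega^E\|_1\le\epsilon$ for some fixed state $\omega^E$.

The *achievable* region is the closure of the set of rates attained with $\epsilon\to0$ as $n\to\infty$. It is convex, and closed under decreasing the rates.

**Definition 3 (Price).** $\Pi(k,t)$ is the infimum of the $\lambda$ with the following property. For every wiretap QMAC with $k$ senders and $t$ eavesdroppers, every control state, and every $R$ with positive entries satisfying (1), the vector $R/\lambda$ is achievable.

The variable $Q$ can be absorbed into the channel. Let sender $i$ input a list of independent letters $(x_i(q))_q$, and let the channel draw $q$, use the letters $x_i(q)$, and reveal $q$ at all outputs. The mutual informations of the new channel are the conditional ones of the old. A code for the new channel gives one for the old by fixing a good sequence $q^n$. So the facts below are stated without $Q$.

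For independent inputs and any output $O$, data processing gives
$$I(X_S:O|X_T)\le I(X_S:O|X_{T'})\qquad\text{if }T\subseteq T'\subseteq\bar S.\tag{2}$$

We need the weighted Cauchy-Schwarz inequality, recorded in [Sen25, Fact 1].

**Fact 1.** If a Hermitian matrix $M$ is supported inside the support of a state $\omega$, then $\|M\|_1\le\|\omega^{-1/4}M\omega^{-1/4}\|_2$.

Next is the asymptotic equipartition property of the smooth max divergence [Tom16, Chapter 6].

**Fact 2.** Let $\{p(x),\omega_x^E\}$ be an ensemble with average $\bar\omega$, and let $a>I(X:E)$. There are operators $0\le\omega'_{x^n}\le2^{na}\bar\omega^{\otimes n}$ with $\mathbb E\operatorname{Tr}\omega'_{x^n}\le1$ and $\mathbb E\|\omega'_{x^n}-\omega_{x^n}\|_1\to0$, where $x^n$ is iid.

The following is Winter's successive decoding argument [Win01].

**Fact 3.** Fix an order $\prec$ on the senders. Give them independent iid random codebooks. Suppose the codebook of each sender $i$ has a single word or has rate below $I(X_i:C|X_{\prec i})$. Then Charlie can decode all the codeword indices with expected average error tending to zero.

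Finally, we use Chou's inner bound [Cho22], only for the estimate $\Pi(k,t)\le t$.

**Fact 4.** For $t=1$ and any $k$, every non-negative $R$ satisfying (1) is achievable.

## 3 A converse for scrambled linear channels

Call $\gamma:2^{[k]}\to\mathbb Z$ a *rank function* if $\gamma(S)=\dim\sum_{i\in S}Z_i$ for some subspaces $Z_1,\dots,Z_k$ of a finite vector space over $\mathbb F_2$. Rank functions are submodular and closed under addition. We use two kinds:

- $\chi_P(S)$, which is $1$ if $S$ meets $P$ and $0$ otherwise;
- $k\min\{l,|S|\}$, which is realised by $k$ Vandermonde lines in $(\mathbb F_{2^k})^l$.

**Definition 4 (Scrambled linear channel).** Each observer $O$, whether Charlie or an eavesdropper, has a rank function $\gamma^O$ with subspaces $Z_i$. The input alphabet $\mathcal X$ has size $2^L$, where $L\ge1$ is at least the dimension of each of these subspaces. Independently for each observer, sender and channel use, a map $F_i:\mathcal X\to Z_i$ is drawn uniformly among the maps with equal sized fibres. The observer receives $F_1,\dots,F_k$ and $\sum_iF_i(x_i)$.

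With uniform inputs, $F_i(X_i)$ is uniform on $Z_i$ given $F_i$. Therefore
$$I(X_S:O|X_{\bar S})=\gamma^O(S),\qquad I(X_S:O)=\gamma^O([k])-\gamma^O(\bar S).\tag{3}$$

At blocklength $n$, the input letters are indexed by $\Omega:=[k]\times[n]$. For $W\subseteq\Omega$, let $W(j)$ be the set of senders $i$ with $(i,j)\in W$. Let $W^S:=W\cap(S\times[n])$ and $W^i:=W^{\{i\}}$. Put
$$\gamma(W):=\sum_j\gamma(W(j)),\qquad\gamma(P|W):=\gamma(P\cup W)-\gamma(W).$$

In the next lemma, $V$ should be thought of as the letters that Charlie cannot read, and $U_E$ as those that $E$ cannot read. The function $\phi(P)$ measures the fresh information in the letters $P$.

**Lemma 1.** Consider an $(n,\frac1{4t+2})$ code of rate $R$ for a scrambled linear channel. Let $\kappa:=4(k+1)(2k+t+4)$. There are a set $V\subseteq\Omega$, a set $U_E\subseteq\Omega$ for each eavesdropper, and a function $\phi$ on the subsets of $\bar V$, with $\phi(\emptyset)=0$ and $\phi(P)=\sum_i\phi(P^i)$, such that the following hold.

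For all $P\subseteq\bar V$,
$$\phi(P)\le\gamma^C(P|V)+\kappa n.\tag{4}$$
For all $E$, $B\subseteq\bar V$ and $S\subseteq[k]$, with $P:=(U_E\setminus(V\cup B))^S$,
$$\sum_{i\in S:\,B^i=\emptyset}nR_i\le\phi(B\cup P)-\phi(B)-\gamma^E(P\,|\,U_E\setminus P)+\kappa n.\tag{5}$$

**Proof:** The channel is classical, so the encoders amount to a joint distribution $p$ of the messages $m$ and the input $z\in\mathcal X^\Omega$. This distribution is a product over the senders. Define the random variables
$$h(W):=-\log p(z_{\bar W}),\qquad g(W):=-\log p(z_{\bar W}|m),\qquad\iota_i(W):=\log\frac{p(m_i|z_{\bar W})}{p(m_i)}.$$
Then $h-g=\sum_i\iota_i$ and $\iota_i\le nR_i$. Also $\iota_i(W)$ depends only on $W^i$, and $h(W)$ is a sum of terms each depending on one $W^i$.

For a given observer, let $F$ be the collection of all her maps and $o$ her sequence of sums. Let $p_F$ denote probability given $F$. Put $\Lambda:=(2k+t+4)n$ and $\theta:=4^{kn}2^{-\Lambda}\le2^{-t-4}$. We consider five events.

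**(a)** *For every observer, $-\log p_F(o)$ is within $\Lambda$ of $\min_W(h+\gamma)(W)$, and $-\log p_F(o|m)$ is within $\Lambda$ of $\min_W(g+\gamma)(W)$.*

If $x\ne x'$, each value of $F_i(x)-F_i(x')$ has probability at most $2/|Z_i|$. So two inputs that differ exactly on $W$ give the same $o$ with probability at most $2^{kn-\gamma(W)}$. For fixed $z$, this gives
$$\mathbb E_F\,p_F(o)\le\sum_W2^{kn-\gamma(W)-h(W)}\le4^{kn}2^{-\min(h+\gamma)}.$$
By Markov's inequality, the lower bound on $-\log p_F(o)$ fails with probability at most $\theta$.

For the upper bound, fix $W$, $F$ and $z_{\bar W}$. Then $o$ takes at most $2^{\gamma(W)}$ values, so $p_F(o|z_{\bar W})\ge2^{-\gamma(W)-\Lambda}$ except with probability $2^{-\Lambda}$. Now use $p_F(o)\ge p(z_{\bar W})p_F(o|z_{\bar W})$ and a union bound over $W$. The same arguments apply given $m$. Hence (a) fails with probability at most $4(t+1)\theta$.

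**(b)** *For all $W,W'$, we have $h(W\cap W')+h(W\cup W')\le h(W)+h(W')+\Lambda$.*

For any $A,B\subseteq\Omega$, the ratio $p(z_A)p(z_B)/(p(z_{A\cup B})p(z_{A\cap B}))$ has expectation at most $1$. So (b) fails with probability at most $\theta$.

**(c)** *Whenever $W^i\subseteq W'$, we have $\iota_i(W')\le\iota_i(W)+\Lambda$.*

Here $2^{\iota_i(W')-\iota_i(W)}$ has expectation at most $1$. There are at most $k4^n$ cases, so (c) fails with probability at most $\theta$.

**(d)** *For Charlie, $\log(p_F(o|m)/p_F(o))\ge nR([k])-\Lambda$.*

If (d) fails, the true message has posterior probability below $2^{-\Lambda}$. As in [VH94], the probability that this happens and Charlie decodes correctly is at most $2^{-\Lambda}$. So (d) fails with probability at most $\epsilon+\theta$, where $\epsilon=\frac1{4t+2}$.

**(e)** *For every eavesdropper, $\log(p_F(o|m)/p_F(o))\le1$.*

On the failure event, $p_{ME}\le2(p_{ME}-p_Mp_E)$. So it has probability at most $\|p_{ME}-p_Mp_E\|_1\le2\epsilon$ for each eavesdropper.

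The failure probabilities sum to at most $(4t+7)\theta+(2t+1)\epsilon<1$. Fix an outcome in which all five events hold. Let $V$ minimise $g+\gamma^C$, let $U_E$ minimise $h+\gamma^E$, and put $\phi(P):=h(V)-h(V\cup P)$.

By (a) and (d), every $W$ satisfies
$$h(W)+\gamma^C(W)\ge g(V)+\gamma^C(V)+nR([k])-3\Lambda.$$
Since $g(V)+nR([k])\ge h(V)$, the choice $W=V\cup P$ proves (4). The choice $W=V$ gives $\iota_i(V)\ge nR_i-3\Lambda$ for each $i$. By (c), it follows that $\iota_i(W)\ge nR_i-4\Lambda$ whenever $W^i\subseteq V$. Also $\iota_i(W)\ge\iota_i(\Omega)-\Lambda=-\Lambda$ for all $W$.

Now write $U:=U_E$ and take $W:=U\setminus P$, with $P$ as in (5). By (a) and (e),
$$h(U)+\gamma^E(U)\le g(W)+\gamma^E(W)+3\Lambda.$$
If $i\in S$ and $B^i=\emptyset$, then $W^i\subseteq V$. Hence
$$\sum_{i\in S:\,B^i=\emptyset}nR_i-4k\Lambda\le\sum_i\iota_i(W)\le h(W)-h(U)-\gamma^E(P|W)+3\Lambda.$$
Let $T:=(V\cup B)^S\cup U^{\bar S}$. Then $U\cap T=W$ and $U\cup T=T\cup P$, so (b) gives
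$$h(W)-h(U)\le h(T)-h(T\cup P)+\Lambda.$$
Since $h$ is additive over the senders, $h(T)-h(T\cup P)=\phi(B\cup P)-\phi(B)$. This proves (5). $\square$

## 4 The factorial lower bound

We can now construct the main example.

**Theorem 1.** Let $k\ge2$, $2\le t\le k!$ and $\delta>0$. For every sufficiently large multiple $\eta$ of $k$, there is a classical wiretap channel with $k$ senders and $t$ eavesdroppers with the following properties.

1. With uniform inputs, the right hand side of (1) is at least $\eta|S|$ for every $S$.
2. Every $(n,\frac1{4t+2})$ code, of any blocklength $n$, has $\min_iR_i\le(1+\delta)\eta/t$. If $t=k!$, it also has $\sum_iR_i\le(1+\delta)k\eta/k!$.

**Proof:** Fix an integer $M\ge\max\{3,2kt^2/\delta\}$, and let $\eta\ge\max\{2\kappa,4t\kappa/\delta\}$. Define
$$\beta_l:=\eta(M^k-M^l+2)\quad(1\le l\le k),\qquad\gamma^C(S):=\beta_1+\dots+\beta_{|S|}.$$
With $\beta_{k+1}:=0$, we have $\gamma^C(S)=\sum_l(\beta_l-\beta_{l+1})\min\{l,|S|\}$. So $\gamma^C$ is a rank function.

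Choose any $t$ distinct permutations $\pi$ of $[k]$. For each, create an eavesdropper with rank function
$$\gamma^\pi:=(\beta_1-\eta)\chi_{\{\pi(1)\}}+\sum_{l=2}^k\Big((\beta_l-2\eta)\chi_{\{\pi(l)\}}+\eta\,\chi_{\{\pi(1),\pi(l)\}}\Big).$$
By (3), her information about $X_S$ is the total weight of the terms $\chi_P$ with $P\subseteq S$. This is at most
$$\sum_{l:\,\pi(l)\in S}(\beta_l-\eta)\le\gamma^C(S)-\eta|S|,$$
which proves the first property.

For the second, apply Lemma 1. Define
$$P_{\pi,l}:=(U_\pi\setminus V)^{\pi(l)},\qquad A_\pi:=\{j:V(j)=\emptyset\text{ and }U_\pi(j)=[k]\}.$$
We show that sender $\pi(1)$ gains privacy against eavesdropper $\pi$ only at the times in $A_\pi$, and that these sets are nearly disjoint.

Use (5) with $B=\emptyset$ and $S=\{\pi(1)\}$, followed by (4). This gives
$$nR_{\pi(1)}\le\sum_{j:\,P_{\pi,1}(j)\ne\emptyset}\Big(\beta_{|V(j)|+1}-(\beta_1-\eta)-\eta\,(k-|U_\pi(j)|)\Big)+2\kappa n.$$
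A summand equals $\eta$ if $j\in A_\pi$. Otherwise it is at most $0$, because $\beta_1-\beta_2\ge\eta$. Thus
$$nR_{\pi(1)}\le\eta|A_\pi|+2\kappa n.\tag{6}$$

Next, (5) with $B=\emptyset$ and $S=\{\pi(l)\}$ gives, for every $l$,
$$\phi(P_{\pi,l})\ge(\beta_l-2\eta)|P_{\pi,l}|-\kappa n.\tag{7}$$
Let $\pi\ne\pi'$, and let $l<k$ be the first position where they differ. The $l+1$ senders $\pi(1),\dots,\pi(l),\pi'(l)$ are distinct. Put
$$P:=P_{\pi,1}\cup\dots\cup P_{\pi,l}\cup P_{\pi',l}.$$
By (7) and additivity,
$$\phi(P)\ge(\beta_l-2\eta)|P|-k\kappa n.$$
On the other hand, $|P(j)|=l+1$ for every $j\in A_\pi\cap A_{\pi'}$. So (4) and submodularity give
$$\phi(P)\le\gamma^C(P)+\kappa n\le\beta_1|P|-(\beta_1-\beta_{l+1})|A_\pi\cap A_{\pi'}|+\kappa n.$$
Combine the two bounds, using $|P|\le kn$ and $(k+1)\kappa\le k\eta$. We get
$$(M^{l+1}-M)\,|A_\pi\cap A_{\pi'}|\le kn(M^l-M+3)\le knM^l.$$
Hence $|A_\pi\cap A_{\pi'}|\le2kn/M$. By inclusion-exclusion, $\sum_\pi|A_\pi|\le n(1+kt^2/M)$. Summing (6) over the eavesdroppers now yields
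$$\sum_\pi R_{\pi(1)}\le\eta(1+kt^2/M)+2t\kappa\le(1+\delta)\eta.$$
The left hand side is at least $t\min_iR_i$. If $t=k!$, it equals $(k-1)!\sum_iR_i$. $\square$

Since blocklength one is allowed, the theorem also applies to the one shot statement.

**Corollary 1.** Theorem 3 and Corollary 2 of [Sen25] fail for a classical channel with two eavesdroppers.

**Proof:** Take $k=t=2$ and $\delta=1/2$ in Theorem 1. The iid statement fails at once.

The one shot statement uses $I_H^\epsilon$ for Charlie and $I_\infty^\epsilon$ for the eavesdroppers in (1). It subtracts $4\epsilon^{-2}\log t$ and promises a $(1,50\sqrt\epsilon)$ code. For each mutual information in (3), the likelihood ratio is constant on the support of the joint distribution. Hence $I_H^\epsilon\ge I\ge I_\infty^\epsilon$. With $\epsilon=500^{-2}$, we would get a $(1,1/10)$ code with both rates $\eta-O(1)$. This contradicts Theorem 1 for large $\eta$. $\square$

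## 5 An inner bound for any number of eavesdroppers

We first record what random coding gives with a fixed decoding order. The proof uses the mean zero decomposition of [CGB23, Sen24].

**Lemma 2.** Fix a control state and an order $\prec$, and let $\rho_i:=I(X_i:C|X_{\prec i}Q)$. A vector $R\ge0$ is achievable if
$$R(S)<\rho(S)-I(X_S:E|Q)$$
for every eavesdropper $E$ and every $S$ with $R(S)>0$.

**Proof:** Absorb $Q$ into the channel. Put $r_i:=(\rho_i-R_i-\delta)^+$ for a small $\delta>0$. Give sender $i$ an independent iid codebook with a bin of $\lceil2^{nr_i}\rceil$ words for each message. She sends a uniformly random word from her bin. Charlie can decode by Fact 3. Also $r(S)>I(X_S:E)$ whenever $R(S)>0$.

Fix the messages and an eavesdropper, whose state on the input words $x$ is $\omega_x$. Let $\hat\mu_i$ average the $i$th word over the chosen bin, and let $\mu_i$ average it over the iid distribution. Her state is
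$$\Big(\prod_i\hat\mu_i\Big)\omega=\sum_{S\subseteq[k]}\Delta_S,\qquad\Delta_S:=\Big(\prod_{i\in S}(\hat\mu_i-\mu_i)\prod_{i\notin S}\mu_i\Big)\omega.$$
The terms with $R(S)=0$ sum to a state that does not depend on the messages.

For any other $S$, choose $a$ with $I(X_S:E)<a<r(S)$. Replace the averaged states $\omega_{x_S}$ by the operators $\omega'_{x_S}$ of Fact 2. This changes $\mathbb E\|\Delta_S\|_1$ by $o(1)$.

The new $\Delta_S$ is an average of at least $2^{nr(S)}$ terms, one for each tuple of codewords, and each term is centred in every coordinate. Consider the Hilbert norm of Fact 1 with weight $\bar\omega^{\otimes n}$. Distinct terms are orthogonal in expectation. Centring does not increase the second moment, so each term has expected squared norm at most $2^{na}\,\mathbb E\operatorname{Tr}\omega'_{x_S}\le2^{na}$. Hence
$$\mathbb E\|\Delta_S\|_1\le2^{n(a-r(S))/2}+o(1)\to0.$$
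There are finitely many eavesdroppers, so some choice of codebooks works for all of them. $\square$

The next lemma is the folklore secret sharing argument.

**Lemma 3.** Suppose the eavesdroppers are divided into $N$ groups, and $R$ is achievable against each group. Then $R/N$ is achievable against all of them.

**Proof:** Take $N$ codes with common message sets, viewed as cyclic groups. Each sender splits her message into $N$ random additive shares, and sends the $g$th share with the $g$th code.

Consider an eavesdropper in group $g$. Her state from the $g$th block can be replaced by a fixed state at vanishing average cost. The shares in the other blocks are jointly independent of the messages. $\square$

It remains to sort arbitrarily many eavesdroppers into a bounded number of groups. We do this by attaching to each eavesdropper a chain of sets of senders.

**Theorem 2.** For all $k,t\ge1$,
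$$\min\{t,k!\}\le\Pi(k,t)\le\min\{t,16^kk!\}.$$

**Proof:** When $\min\{t,k!\}=1$, noiseless links give the lower bound. Otherwise it follows from Theorem 1, after adding trivial eavesdroppers if $t>k!$. Fact 4 and Lemma 3 give $\Pi(k,t)\le t$.

For the remaining bound, let $R$ have positive entries and satisfy (1). Absorb the original timesharing variable into the channel.

*The schemes.* There is one scheme for each chain
$$[k]=W_1\supsetneq W_2\supsetneq\dots\supsetneq W_{m+1}=\emptyset.$$
Draw a level $l\in[m]$ with probability $\tau_l$ proportional to $8^{|W_l|}$, and use the timesharing variable $Q:=(l,X_{W_{l+1}})$. Thus at level $l$, the senders in $W_{l+1}$ send publicly known letters. Charlie decodes the senders in $W_1\setminus W_2$ first, then those in $W_2\setminus W_3$, and so on, breaking ties by index. Let $\rho$ be the resulting vector in Lemma 2.

*The chain of an eavesdropper.* Fix $E$. For $T\subseteq W\subseteq[k]$, define
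$$D_W(T):=I(X_T:E)-I(X_T:C|X_{\bar W}),\qquad z_W:=R(W)+\max_{T\subseteq W}D_W(T).$$
Since $D_W(\emptyset)=0$, we have $z_W\ge R(W)$. By (2), both $D_W(T)$ and $z_W$ are non-decreasing in $W$. By (1), $D_W(W)<-R(W)$ for non-empty $W$.

Start from $W_1=[k]$. Given $W_l\ne\emptyset$, let $W_{l+1}$ be a set $T\subseteq W_l$ that maximises
$$D_{W_l}(T)+2^{-|W_l\setminus T|}z_{W_l}.\tag{8}$$
The value at $T=W_l$ is less than $\max_TD_{W_l}(T)$, so $W_{l+1}$ is a proper subset of $W_l$. The maximum of (8) is non-negative, so
$$D_{W_l}(W_{l+1})\ge-z_{W_l}/2.\tag{9}$$

*Privacy.* We claim that the scheme of this chain works against $E$ at rate $8^{-k}R$. Let $S$ be non-empty, and let $p$ be the largest index with $S\subseteq W_p$. Put $z:=z_{W_p}\ge R(S)$ and $d:=|W_p\setminus W_{p+1}|\ge1$.

All senders outside $W_p$ are decoded before those in $S$. At the levels $l<p$, the letters of $S$ are part of $Q$ and contribute nothing. The chain rule and (2) therefore give
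$$\begin{aligned}\rho(S)-I(X_S:E|Q)&\ge\sum_{l\ge p}\tau_l\Big(I(X_S:C|X_{\overline{W_p}}X_{W_{l+1}})-I(X_S:E|X_{W_{l+1}})\Big)\\&=\sum_{l\ge p}\tau_l\Big(D_{W_p}(W_{l+1})-D_{W_p}(W_{l+1}\cup S)\Big).\end{aligned}$$

For $l=p$, the set $W_{p+1}\cup S$ is strictly larger than $W_{p+1}$. By maximality in (8), the bracket is at least $(2^{-(d-1)}-2^{-d})z=2^{-d}z$.

For $l>p$, monotonicity and (9) give $D_{W_p}(W_{l+1})\ge-z/2$. Also $D_{W_p}\le z$. So the bracket is at least $-3z/2$.

The weights satisfy
$$\sum_{l>p}\tau_l\le\tfrac87\,8^{-d}\tau_p\le\tfrac27\,2^{-d}\tau_p,\qquad\tau_p\ge\tfrac78\,8^{d-k}.$$
Therefore
$$\rho(S)-I(X_S:E|Q)\ge\tfrac47\,2^{-d}\tau_pz\ge2\cdot8^{-k}R(S)>8^{-k}R(S).$$

The scheme depends only on the chain. By Lemma 2, it achieves $8^{-k}R$ against all the eavesdroppers with that chain at once. There are at most $2^{k-1}k!$ chains, so Lemma 3 completes the proof. $\square$

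## 6 The optimal inner bound for two senders

For $k=2$, call the six numbers in (1) the *profile* of the control state:
$$b_S:=I(X_S:C|X_{\bar S}Q),\qquad a_S:=\max_EI(X_S:E|Q).$$
They satisfy $\max\{b_1,b_2\}\le b_{12}\le b_1+b_2$ and $0\le a_1,a_2\le a_{12}$. We call any six numbers obeying these constraints a profile. Define
$$c_i:=b_{12}-b_{3-i},\qquad u_i:=b_i-a_i,\qquad v_i:=c_i-a_i,$$
$$w:=b_{12}-a_{12},\qquad s:=b_{12}-a_1-a_2.$$
Note that $c_i=I(X_i:C|Q)$, that $v_i\le u_i$, and that $s=u_1+v_2=v_1+u_2$.

Region (1) is given by $R_1<u_1$, $R_2<u_2$ and $R_1+R_2<w$. We assume throughout this section that it is non-empty, that is, $u_1,u_2,w>0$. Let
$$\mathcal P:=\{R\ge0:R_1\le u_1,\ R_2\le u_2,\ R_1+R_2\le\min\{s,w\}\}.$$

**Definition 5 (The region $\mathcal G$).** If $a_{12}<a_1+a_2$, then $\mathcal G$ is the convex hull of $\mathcal P$ and the points $(0,0)$, $(\min\{u_1,w\},0)$ and $(0,\min\{u_2,w\})$.

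If $a_{12}\ge a_1+a_2$, then $\mathcal G$ is the set of $R\ge0$ such that, for some probability vector $(\tau_0,\tau_1,\tau_2)$,
$$R_i\le\tau_0u_i+\tau_iv_i^+\quad(i=1,2),\qquad R_1+R_2\le\tau_0w+\tau_1v_1^++\tau_2v_2^+.$$

In both cases $\mathcal G$ is compact, convex and closed under decreasing the rates. In the first case it lies inside the closure of (1). In the second it contains that closure, and is strictly larger when $\max\{v_1,v_2\}>w$.

**Theorem 3.** Fix a profile with $u_1,u_2,w>0$.

1. $\mathcal G$ is achievable for every two sender wiretap QMAC, with any number of eavesdroppers, that has a control state with this profile.
2. If the profile is integral, it is attained by a classical channel with three eavesdroppers for which every $(n,1/14)$ code satisfies $((R_1-400)^+,(R_2-400)^+)\in\mathcal G$.
3. If the profile is rational, $\mathcal G$ is exactly the set of rate pairs that are achievable for all channels as in part 1.

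**Proof:** *Part 1.* The ingredients are noise forwarding [LE08] and cooperative jamming [TY08].

Apply Lemma 2 with sender 2 decoded first, so that $\rho=(b_1,c_2)$. Taking $R_2=0$ shows that $(\min\{u_1,w\},0)$ is achievable. The lemma also gives every positive pair with $R_1<u_1$, $R_2<v_2$ and $R_1+R_2<w$. So the corner $(u_1,\min\{s,w\}-u_1)$ is achievable when its second coordinate is positive.

By symmetry and convexity, $\mathcal P$ and both axis points are achievable. This argument needs only that the $a_S$ are upper bounds. It settles the case $a_{12}<a_1+a_2$.

Now let $a_{12}\ge a_1+a_2$, and fix $\tau$. If $v_i\le0$, move the weight $\tau_i$ to $\tau_0$. Extend the timesharing variable as follows. With probability $\tau_0$, use the given control state. With probability $\tau_i$, the sender other than $i$ uses a fixed letter that encodes his average input state.

In the latter situation, Charlie's term is $c_i$ if $i\in S$ and zero otherwise. Each eavesdropper's term is at most $a_i$ if $i\in S$ and zero otherwise. With these upper bounds, the region $\mathcal P$ of the new control state is the region for $\tau$ in Definition 5.

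*Part 2.* By symmetry, assume $u_2\le u_1$. Put
$$\alpha_1:=\min\{a_1,c_1\},\qquad\alpha_2:=\min\{a_2,c_2,a_{12}-\alpha_1\}.$$
Take the scrambled linear channel with
$$\begin{aligned}\gamma^C&:=c_1\chi_{\{1\}}+c_2\chi_{\{2\}}+(b_{12}-c_1-c_2)\chi_{\{1,2\}},\\\gamma^{E_1}&:=a_1\chi_{\{1\}},\qquad\gamma^{E_2}:=a_2\chi_{\{2\}},\\\gamma^{E_3}&:=\alpha_1\chi_{\{1\}}+\alpha_2\chi_{\{2\}}+(a_{12}-\alpha_1-\alpha_2)\chi_{\{1,2\}}.\end{aligned}$$
By (3), uniform inputs give the required profile.

For $T\subseteq\{1,2\}$, let
$$f(T):=\max_{U\subseteq\{1,2\}}\Big(\gamma^C(U\setminus T\,|\,T)-\gamma^{E_3}(U\setminus T\,|\,U\cap T)\Big).$$
Checking the four choices of $U$, and using $\alpha_i\le c_i$ and $c_1+c_2\le b_{12}$, we find
$$f(\emptyset)=w,\qquad f(\{2\})=c_1-\alpha_1=v_1^+,$$
$$f(\{1\})=c_2-\alpha_2\le\max\{v_2^+,w\},\qquad f(\{1,2\})=0.$$
If $a_{12}\ge a_1+a_2$, then $f(\{1\})=v_2^+$.

Apply Lemma 1, in which $\kappa=132$. Let $A:=(U_{E_1}\setminus V)^1$ and $B:=(U_{E_2}\setminus V)^2$. Then (5) gives
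$$nR_1\le\phi(A)-a_1|A|+\kappa n,\qquad nR_2\le\phi(B)-a_2|B|+\kappa n.\tag{10}$$
We deduce four bounds, each valid after adding $3\kappa n<400n$ to its right hand side:
$$nR_1\le\gamma^C(A|V)-a_1|A|,\qquad nR_2\le\gamma^C(B|V)-a_2|B|,\tag{11}$$
$$n(R_1+R_2)\le\gamma^C(A\cup B|V)-a_1|A|-a_2|B|,\tag{12}$$
$$n(R_1+R_2)\le\sum_jf(V(j)),\tag{13}$$
$$n(R_1+R_2)\le\gamma^C(B|V)-a_2|B|+\sum_jf(V(j)\cup B(j)).\tag{14}$$
Bounds (11) and (12) follow from (10), additivity and (4). For (13), use (5) for $E_3$ with $S=\{1,2\}$ and the empty set in place of $B$, and then (4). For (14), use (5) for $E_3$ with $S=\{1,2\}$ and the present $B$ to bound $R_1$. Adding the second inequality of (10) cancels $\phi(B)$, and (4) finishes the derivation.

Let $R_i':=(R_i-400)^+$. We may assume $R'\ne0$, so that $R_1'+R_2'\le R_1+R_2-400$. The bounds used below for the individual rates are non-negative. So the error terms can be dropped on passing to $R'$. There are four cases.

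**Case 1: $a_{12}\ge a_1+a_2$.** Let $\tau_1$ and $\tau_2$ be the fractions of times with $V(j)=\{2\}$ and $V(j)=\{1\}$ respectively. Let $\tau_0$ be the remaining fraction. Then (11) and (13) give the inequalities of Definition 5.

In the other cases $s<w$. Hence $v_1,v_2<w$ and $f\le w$.

**Case 2: $s<w\le u_2$.** By (13), $R_1'+R_2'\le w$. Since $\mathcal G$ contains $(w,0)$ and $(0,w)$, it contains $R'$.

**Case 3: $s<w$ and $u_1\le w$.** Let $\tau_0$ be the fraction of times that occur in both $A$ and $B$. Let $\tau_1$ be the fraction that occur only in $A$, and $\tau_2$ the remaining fraction. By (11) and (12),
$$R_i'\le(\tau_0+\tau_i)u_i,\qquad R_1'+R_2'\le\tau_0s+\tau_1u_1+\tau_2u_2.$$
So $R'-(\tau_1u_1,\tau_2u_2)$ is dominated by $\tau_0$ times a point of the segment from $(u_1,v_2)$ to $(v_1,u_2)$. Hence $R'$ is dominated by a convex combination of $(u_1,v_2^+)$ and $(v_1^+,u_2)$. Both of these points lie in $\mathcal G$.

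**Case 4: $s<w$ and $u_2<w<u_1$.** Let $\tau:=|B|/n$. By (11) and (14),
$$R_2'\le\tau u_2,\qquad R_1'+R_2'\le\tau(u_2+v_1^+)+(1-\tau)w.$$
Since $u_2+v_1^+=\max\{u_2,s\}<w$, we may decrease $\tau$ until $R_2'=\tau u_2$. Then $R'$ is dominated by $\tau(v_1^+,u_2)+(1-\tau)(w,0)$, which lies in $\mathcal G$.

*Part 3.* Choose an integer $N$ such that $N$ times the profile is integral, and take the channel of part 2 for that multiple. Modify it so that, independently in each use and with probability $1-1/N$, all outputs are replaced by an erasure symbol. The modified channel has the original profile.

Suppose it has codes of rate $R$ with $\epsilon\to0$. By Markov's inequality and the law of large numbers, there are erasure patterns leaving $(1+o(1))n/N$ uses, given which the error and all three leakages tend to zero. These yield codes of rate tending to $NR$ for the unmodified channel.

The region $\mathcal G$ scales linearly with the profile. By part 2, $R$ is within $400/N$ of $\mathcal G$ in each coordinate. Letting $N$ grow and using part 1 completes the proof. $\square$

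Every pair in (1) has $R_i<\min\{u_i,w\}$, so half of it lies in $\mathcal G$. Together with Theorem 1, this gives the exact price for two senders.

**Corollary 2.** $\Pi(2,t)=2$ for every $t\ge2$.

## 7 Conclusion

Concentration for soft covering lets one codebook serve many eavesdroppers, provided that they can all be handled with the same bin sizes. With several senders this proviso can fail. We have shown that the resulting loss in rate is exactly a factor $t$ in the worst case for $t\le k!$, and never more than $16^kk!$. For two senders we have found the optimal replacement for the iid region of [Sen25], whenever that region is non-empty.

Several questions remain. We do not know the exact price for $k\ge3$ and $t>k!$. Theorem 3 does not cover profiles for which (1) is empty, or inner bounds that use the mutual informations of each eavesdropper separately. Finally, our converses hold at every blocklength but our inner bounds are asymptotic, so the optimal one shot region is still open.
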